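# On Fast Rates for Graph Reconstruction: An Elementary Proof by Conditioning on the Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph reconstruction, one learns to predict links from a training graph on $n$ nodes. Papa, Clémençon and Bellet (2016) proved that empirical risk minimization over a VC class satisfies an oracle inequality with a remainder of order $\log n/n$, for every distribution of the data. We give a short proof whose only tools are Sauer's lemma and the inequalities of Hoeffding, Jensen and Markov. It covers the general form of their theorem, with any leading factor $1+\theta$. It also gives explicit constants and improves $V\log(n/\delta)$ to $V\log n+\log(1/\delta)$.

## 1 Introduction

Deciding from their features whether two objects are linked is a classification problem on pairs, in which examples that share a node are dependent. Biau and Bleakley (2006) studied it under the name *graph reconstruction* and obtained a learning rate of order $n^{-1/2}$, up to a logarithmic factor. Papa et al. (2016) then established the rate $\log n/n$, without the noise conditions that such rates require in ordinary classification. Their proof relies on degenerate $U$-processes and localized empirical processes.

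We show that neither is needed if one treats the two sources of randomness in turn.

- **The edges.** Given the nodes, the $n(n-1)/2$ labels are independent. The ordinary square-root bound for this many variables is already of order $1/n$, up to a logarithm.
- **The nodes.** Once the labels are averaged out, the excess loss is *nonnegative*. The theorem only requires comparing its empirical and true means up to a factor close to $1$. For this purpose, $\lfloor n/2\rfloor$ disjoint pairs are enough.

Section 2 describes the model and earlier work. Section 3 states the theorem and two lemmas, which are proved in Section 4. Section 5 treats sampled pairs, and Section 6 contains two remarks.

## 2 Background and Preliminaries

### 2.1 Probabilistic Setup

Let $n\ge2$ and $N=n(n-1)/2$. The node features $X=(X_1,\dots,X_n)$ are i.i.d. with law $\mu$ on a measurable space $\mathcal X$. Given $X$, the labels $e_{i,j}\in\{0,1\}$, $i<j$, are independent, with $\mathbb P(e_{i,j}=1\mid X)=\eta(X_i,X_j)$. A reconstruction rule is a measurable map $g:\mathcal X^2\to\{0,1\}$. Both $\eta$ and $g$ are usually taken symmetric, but we will not use this. The risk and the empirical risk of $g$ are

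$$\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{1,2}\},\qquad \widehat{\mathcal R}_n(g)=\frac1N\sum_{i<j}\mathbb I\{g(X_i,X_j)\ne e_{i,j}\}.$$

The Bayes rule is $g^*=\mathbb I\{\eta>1/2\}$. We write $\mathcal R^*=\mathcal R(g^*)$ and $\Lambda(g)=\mathcal R(g)-\mathcal R^*$.

Throughout, $\mathcal G$ is a class of rules of finite VC-dimension $V\ge1$ (if $V=0$, there is a single rule and nothing to prove). As usual, suprema over $\mathcal G$ are assumed measurable. We use two textbook facts.

- **Sauer's lemma** (Sauer, 1972). On any $k$ points of $\mathcal X^2$, the rules of $\mathcal G$ produce at most $(k+1)^V$ distinct vectors of values. This is at most $n^{2V}$ whenever $k<n^2$.
- **Hoeffding's inequality** (Hoeffding, 1963). An average of $k$ independent $[0,1]$-valued variables differs from its mean by more than $u>0$ with probability at most $2e^{-2ku^2}$.

### 2.2 Related Results

Papa et al. (2016) follow the method of Clémençon et al. (2008). They split the empirical excess risk into a linear term and two degenerate terms. The linear term is handled by a variance bound, the concentration inequality of Bousquet (2002), and a fixed-point bound for local Rademacher averages (Boucheron et al., 2005). The degenerate terms are handled by decoupling, randomization, and tail bounds for Rademacher chaos and degenerate $U$-processes. Wang et al. (2018) extend this method to weighted incomplete graphs, and it remains in use in pairwise learning (e.g., Thérézien et al., 2026). We know of no earlier proof of the theorem by another route. Ours uses none of these steps.

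The devices that we do use are known.

- Working at fixed design, then comparing empirical and population distances, is standard in regression (Györfi et al., 2002, Chapter 11).
- Writing a $U$-statistic as an average over matchings and applying Jensen's inequality is due to Hoeffding (1963). Clémençon et al. (2008, Section 3) use it to obtain slow rates.
- Multiplicative comparisons for nonnegative losses go back to Vapnik and Chervonenkis (1974). Lecué and Mendelson (2012) use such comparisons to obtain oracle inequalities without noise conditions.
- Our symmetrization is an exponential form of the shifted, or offset, symmetrization of Wegkamp (2003), Liang et al. (2015) and Zhivotovskiy and Hanneke (2016, Lemmas 4 and 5). Portier (2026) also symmetrizes inside an exponential moment to bound relative deviations for i.i.d. data.

Our contribution is to show that these devices give the whole theorem, provided the labels are averaged out *before* passing to a matching.

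## 3 Fast Rates from Two Elementary Bounds

**Theorem 1.** (FAST RATES) *Let $n\ge2$, $\delta\in(0,1)$ and $\theta\in(0,1]$. With probability at least $1-\delta$, every minimizer $\widehat g_n$ of $\widehat{\mathcal R}_n$ over $\mathcal G$ satisfies*

$$\mathcal R(\widehat g_n)-\mathcal R^*\le(1+\theta)\Big(\inf_{g\in\mathcal G}\mathcal R(g)-\mathcal R^*\Big)+\frac{21}{\theta}\cdot\frac{2V\log n+\log(4/\delta)}{n-1}.$$

Since $\log4\le2\log n$ and $n-1\ge n/2$, the last fraction is at most $8V\log(n/\delta)/n$. Taking $\theta=1$ thus gives Theorem 1 of Papa et al. (2016):

$$\mathcal R(\widehat g_n)-\mathcal R^*\le2\Big(\inf_{g\in\mathcal G}\mathcal R(g)-\mathcal R^*\Big)+168\,\frac{V\log(n/\delta)}{n}.$$

For arbitrary $\theta>0$, applying our theorem with $\min(\theta,1)$ gives the general version, Theorem 6 of their supplement: for all $g'\in\mathcal G$,

$$\mathcal R(\widehat g_n)-\mathcal R(g')\le\theta\big(\mathcal R(g')-\mathcal R^*\big)+168\Big(1+\theta+\frac1\theta\Big)\frac{V\log(n/\delta)}{n}.$$

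To make either bound hold for all $n\ge2$ on one event, replace $\delta$ by $\delta/n^2$ and take a union bound. This at most triples the constant.

The proof goes through one intermediate quantity. At a pair $z\in\mathcal X^2$, the rule $g$ errs with conditional probability $\min(\eta(z),1-\eta(z))+f_g(z)$, where

$$f_g(z)=|1-2\eta(z)|\,\mathbb I\{g(z)\ne g^*(z)\}\in[0,1].$$

Setting $U_n(g)=\frac1N\sum_{i<j}f_g(X_i,X_j)$, we therefore have

$$\Lambda(g)=\mathbb E f_g(X_1,X_2),\qquad \mathbb E[\widehat{\mathcal R}_n(g)\mid X]=c(X)+U_n(g),\tag{1}$$

where $c(X)=\mathbb E[\widehat{\mathcal R}_n(g^*)\mid X]$ does not depend on $g$. From now on, let

$$L=2V\log n+\log(4/\delta),\qquad r=\frac{L}{n-1},$$

so that $L\ge1$ and $n^{2V}e^{-L}=\delta/4$. The first lemma compares $U_n$ with the empirical risk, and the second compares it with the true excess risk.

**Lemma 2.** (EDGES) *With probability at least $1-\delta/2$, for all $g\in\mathcal G$,*

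$$|\widehat{\mathcal R}_n(g)-c(X)-U_n(g)|\le r.$$

**Lemma 3.** (NODES) *Let $t>0$. With probability at least $1-\delta/2$, for all $g\in\mathcal G$,*

$$|U_n(g)-\Lambda(g)|\le t\big(U_n(g)+\Lambda(g)\big)+\frac rt.$$

## 4 Technical Proofs

### 4.1 Proof of Lemma 2

Condition on $X$. The quantity to be bounded depends on $g$ only through the vector $(g(X_i,X_j))_{i<j}$, which takes at most $n^{2V}$ values by Sauer's lemma. For each value, $\widehat{\mathcal R}_n(g)$ is an average of $N$ independent indicators, with mean given by (1). Since $2Nr^2\ge L^2\ge L$, Hoeffding's inequality and a union bound give a failure probability of at most $2n^{2V}e^{-L}=\delta/2$. $\square$

### 4.2 Proof of Lemma 3

Let $m=\lfloor n/2\rfloor$. Independently of $X$, draw a uniformly random sequence of $m$ disjoint pairs $i_k<j_k$ from $\{1,\dots,n\}$, and set $Z_k=(X_{i_k},X_{j_k})$. Let $Z'_1,\dots,Z'_m$ be i.i.d. with law $\mu\otimes\mu$, independent of everything else. Because the pairs are disjoint, the $2m$ variables $Z_k,Z'_k$ are i.i.d.

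Write $a_k(g)=f_g(Z_k)$ and $b_k(g)=f_g(Z'_k)$. Each $(i_k,j_k)$ is uniform among the $N$ pairs, so

$$\mathbb E[a_k(g)\mid X]=U_n(g),\qquad \mathbb E[b_k(g)\mid X]=\Lambda(g).\tag{2}$$

For $\sigma\in\{-1,1\}^m$, define

$$M_\sigma=\sup_{g\in\mathcal G}\ \prod_{k=1}^m\exp\Big(2t\sigma_k\big(a_k(g)-b_k(g)\big)-2t^2\big(a_k(g)+b_k(g)\big)\Big).$$

We claim that

$$\mathbb E M_\sigma\le n^{2V}\quad\text{for every }\sigma.\tag{3}$$

Exchanging $Z_k$ and $Z'_k$ preserves the joint law of the $2m$ points and has the effect of flipping $\sigma_k$. Hence $\mathbb EM_\sigma$ does not depend on $\sigma$, and it suffices to show that $2^{-m}\sum_\sigma M_\sigma\le n^{2V}$ for fixed points.

By Sauer's lemma, the vector $(a_k(g),b_k(g))_{k\le m}$ takes at most $n^{2V}$ values. Bound the supremum by the sum over these values. The average over $\sigma$ of each summand is

$$\prod_{k=1}^m\cosh\big(2t(a_k-b_k)\big)\,e^{-2t^2(a_k+b_k)}\le1,$$

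because $\cosh x\le e^{x^2/2}$ and $(a-b)^2\le a+b$ for $a,b\in[0,1]$. This proves (3).

Now take $\sigma=(s,\dots,s)$ with $s=\pm1$. Keeping $X$ fixed and integrating over the pairs and the $Z'_k$, Jensen's inequality and (2) give, for every $g\in\mathcal G$,

$$\exp\Big(2tm\big[s\big(U_n(g)-\Lambda(g)\big)-t\big(U_n(g)+\Lambda(g)\big)\big]\Big)\le\mathbb E[M_\sigma\mid X].$$

The right-hand side does not depend on $g$. By (3) and Markov's inequality, it exceeds $e^L$ with probability at most $\delta/4$. Thus, with probability at least $1-\delta/2$, the expression in square brackets on the left is at most $L/(2tm)\le r/t$ for both signs $s$ and all $g$. $\square$

### 4.3 Proof of Theorem 1

Set $t=\theta/6$, $\rho=\frac{1+t}{1-t}$ and $\varepsilon=\frac{r}{t(1-t)}$. With probability at least $1-\delta$, the conclusions of both lemmas hold. Rearranging Lemma 3 gives $\Lambda\le\rho U_n+\varepsilon$ and $U_n\le\rho\Lambda+\varepsilon$ on $\mathcal G$. For any $g\in\mathcal G$, Lemma 2 and $\widehat{\mathcal R}_n(\widehat g_n)\le\widehat{\mathcal R}_n(g)$ give $U_n(\widehat g_n)\le U_n(g)+2r$. Therefore

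$$\Lambda(\widehat g_n)\le\rho U_n(\widehat g_n)+\varepsilon\le\rho\big(U_n(g)+2r\big)+\varepsilon\le\rho^2\Lambda(g)+2\rho r+(1+\rho)\varepsilon.\tag{4}$$

Since $t\le1/6$, we have

$$\rho\le1.4,\qquad \rho^2=1+\frac{4t}{(1-t)^2}\le1+\theta,\qquad \varepsilon\le\frac{7.2\,r}{\theta}.$$

The last two terms of (4) thus sum to at most $2.8\,r+17.28\,r/\theta\le21\,r/\theta$. Taking the infimum over $g$ completes the proof. $\square$

## 5 Extension to Sampled Pairs

For large graphs, Papa et al. (2016) propose minimizing the incomplete risk $\widetilde{\mathcal R}_B(g)$. This is the average error of $g$ on $B$ training pairs drawn uniformly with replacement. Their guarantee for this method (their Theorem 5) is implied by the following bound.

**Corollary 4.** (INCOMPLETE RISK) *Let $\delta\in(0,1)$, $\theta\in(0,1]$ and $L'=2V\log n+\log(6/\delta)$. With probability at least $1-\delta$, every minimizer $\widetilde g_B$ of $\widetilde{\mathcal R}_B$ over $\mathcal G$ satisfies*

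$$\Lambda(\widetilde g_B)\le(1+\theta)\inf_{g\in\mathcal G}\Lambda(g)+\frac{21L'}{\theta(n-1)}+2\sqrt{\frac{L'}{B}}.$$

*Proof.* Apply Lemmas 2 and 3 with $2\delta/3$ in place of $\delta$, so that $L$ becomes $L'$. For the sampling error we argue as Papa et al. do. Given the training graph, $\widetilde{\mathcal R}_B(g)$ is an average of $B$ independent indicators with mean $\widehat{\mathcal R}_n(g)$, and there are at most $n^{2V}$ vectors $(g(X_i,X_j))_{i<j}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$,

$$\sup_{g\in\mathcal G}|\widetilde{\mathcal R}_B(g)-\widehat{\mathcal R}_n(g)|\le\sqrt{L'/(2B)}.$$

On this event, $\widehat{\mathcal R}_n(\widetilde g_B)\le\widehat{\mathcal R}_n(g)+\sqrt{2L'/B}$ for all $g\in\mathcal G$. When all three events occur, (4) therefore holds for $\widetilde g_B$ with $2r+\sqrt{2L'/B}$ in place of $2r$. We conclude using $\rho\sqrt2\le2$. $\square$

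## 6 Additional Remarks

### 6.1 Where the Full Graph Is Used

Clémençon et al. (2008, Section 3) observe that averaging over matchings gives the same bounds as training on $\lfloor n/2\rfloor$ disjoint pairs, and so loses the advantage of the full sample. In our argument this loss is harmless. Lemma 3 holds, with the same proof, even for the average of $f_g$ over one fixed matching. The full graph is needed only in Lemma 2, where $\lfloor n/2\rfloor$ labels would give a bound of order $\sqrt{L/n}$.

### 6.2 Weighted Losses

The proof uses only that the loss and $f_g$ take values in $[0,1]$, and that at a pair $z$ they depend on $g$ through $g(z)$ alone. For any loss $\ell:\{0,1\}^2\to[0,1]$, put

$$\ell_z(y)=\eta(z)\ell(y,1)+(1-\eta(z))\ell(y,0),\qquad f_g(z)=\ell_z(g(z))-\min_{y\in\{0,1\}}\ell_z(y).$$

With $g^*(z)$ a minimizer of $\ell_z$, the identities (1) remain valid. Theorem 1 and Corollary 4 hence hold with the same constants for such losses. These include the cost-weighted errors used on sparse graphs, once scaled to $[0,1]$.
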